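\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Near-Optimal Control Variates for Sequences of\\ Strongly Log-Concave Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once a centering value has been found, control variates let stochastic gradient MCMC sample a fixed posterior at a cost per draw that does not grow with the dataset size $N$. We determine what happens when the data, their weights or the prior change between draws. We assume Lipschitz gradients and strongly log-concave posteriors on $\R^d$, count evaluations of individual likelihood terms, and require the $K$ draws to be jointly close in total variation to independent exact draws. For every such sequence of posteriors, the local minimax cost equals the value of a facility location problem on the posterior modes. The equality holds up to an additive term $Kd$ and factors polynomial in the condition number and in logarithms. An online algorithm that chooses its own centering values attains this cost, and the lower bound allows arbitrary algorithms and preprocessing. As a consequence, in fixed dimension and for uniformly strongly convex, smooth terms with bounded minimisers, drawing after each of $N$ arrivals costs order $N$ for i.i.d.\ data and order $N^{4/3}$ in the worst case, up to logarithms. We also treat latent variable models of bounded degree whose terms are strongly convex and smooth and each involve $r$ latent coordinates. There, $K\le N^{1+r/2}$ draws of a fixed-dimensional global parameter cost order $NK^{r/(r+2)}$ evaluations in the worst case, up to logarithms.
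\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient MCMC; control variates; computational cost; lower bounds; online sampling; latent variables

\section{Introduction}

Stochastic gradient MCMC makes Bayesian inference cheaper by looking at a few observations per iteration \citep{Welling2011}. The saving is real only if the gradient noise is controlled. \citet{Baker2017} control it by expanding each likelihood term about a centering value near the posterior mode. For strongly log-concave posteriors they show that, after a setup cost linear in the dataset size $N$, a draw of fixed accuracy has a cost that is free of $N$. Their bound worsens with the squared distance from the centering value to the posterior mean, and they leave the reduction of the setup cost as an open problem.

The setup pays off only if it can be reused. In sequential inference, sliding windows, cross-validation or prior sensitivity analysis, the posterior moves between draws. We must then decide when to recenter, where, and for which observations. More fundamentally, some quite different use of the likelihood might be much cheaper than any control variate.

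This paper answers these questions for sequences of $K$ strongly log-concave posteriors on $\R^d$ with Lipschitz gradients. Cost is the number of evaluations of likelihood terms, and the draws must be jointly close to independent exact draws. We attach to each sequence a number $\Phi$, the value of a facility location problem in which the facilities are centering values and the customers are posterior modes. We give an online sampler with cost at most $\Phi+Kd$. We then show that, uniformly over a small neighbourhood of the given problem, no algorithm has cost below $\Phi-Kd$. Both statements omit factors polynomial in the condition number and in logarithms. In this sense first order control variates, suitably placed, are optimal for every such sequence.

The sampler has no separate setup phase and no recentering schedule. It picks terms at random, favouring those whose stored gradients are far from the current position, and stores what it evaluates. This is a version of the online facility location rule of \citet{Meyerson2001}.

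Moving the centering value, or keeping several, has been suggested before \citep{Bardenet2017,Bierkens2019,Nemeth2021}, and the SAGA sampler of \citet{Dubey2016} keeps one per observation. We know of no optimality result for such schemes. The closest work is \citet{Lee2019}, who sample from a growing dataset with polylogarithmically many evaluations per arrival. They do not need strong convexity, but their cost is polynomial in the inverse accuracy and they assume that the mode drifts in a bounded manner. We need no drift condition, and we show that for jointly accurate draws unrestricted drift has a polynomial price. For a single posterior, \citet{Chen2026b} reach high accuracy with stochastic gradients; our inner sampling step is a simple case of their method. The lower bounds of \citet{Johndrow2020}, \citet{Chatterji2022} and \citet{Ou2026} also concern a single target. Ours descends from the bump function argument of \citet{Bakhvalov1959} for randomised integration.

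The arguments of a likelihood term also move between draws when they include latent variables. Two of the three experiments of \citet{Baker2017} are of this kind, but their theory is not. For strongly log-concave latent variable models of bounded degree we find the worst-case number of evaluations up to logarithms. A linear setup followed by independent draws at constant cost turns out to be impossible, even for a scalar global parameter.

\section{Stochastic gradient MCMC for a sequence of posteriors}
\label{sec:setting}

Let $f_1,\dots,f_N:\R^d\to\R$ be the negative log likelihood terms. \emph{Request} $t=1,\dots,K$ specifies weights $w_{ti}\ge0$ and a negative log prior $g_t$, and asks for one draw from
\[
\pi_t(\theta)\propto e^{-U_t(\theta)},\qquad U_t=g_t+\sum_{i=1}^N w_{ti}f_i .
\]
Weights in $\{0,1\}$ describe insertions and deletions. General weights describe discounting, tempering and the bootstrap. Requests may repeat, and every term has positive weight in some request. We write $\theta_t^*$ for the mode of $\pi_t$. The sequence is fixed in advance, but an \emph{online} algorithm sees request $t$ only after answering the earlier ones.

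\begin{ass}\label{ass:lip}
Lipschitz terms: $\nabla f_i$ is $L_i$-Lipschitz, where $L_i>0$, and $\nabla g_t$ is $L_{t0}$-Lipschitz.
\end{ass}

\begin{ass}\label{ass:slc}
Strongly log-concave posteriors: $U_t$ is $m_t$-strongly convex, and $L_{t0}+\sum_i w_{ti}L_i\le Rm_t$. For some $\Gamma\ge2$ we have $\norm{\theta_t^*}\le\Gamma$ and $1/\Gamma\le m_t\le\Gamma$, for all $t$.
\end{ass}

The terms themselves need not be convex. The algorithm knows $N$, $K$ and the constants in these assumptions. An \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$, and the \emph{cost} of an algorithm is its expected number of evaluations. Evaluating the prior is free. An algorithm is \emph{$\epsilon$-accurate} if the joint law of its outputs is within $\epsilon\le1/10$ of $\pi_1\otimes\dots\otimes\pi_K$ in total variation. The scale $\Gamma$ and the accuracy enter our bounds only through
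\[
\Lambda=\log(2NKdR\Gamma/\epsilon).
\]
Unless we say otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Control variates for a changing posterior}

We describe the algorithm in Section \ref{sec:alg} and compare its centering values with the best possible ones in Section \ref{sec:var}. Section \ref{sec:cost} gives the upper and lower bounds on cost. Section \ref{sec:book} considers work other than evaluations.

\subsection{Control variates with many centering values}
\label{sec:alg}

For a family $A=(A_1,\dots,A_N)$ of nonempty finite subsets of $\R^d$, put
\[
|A|=\sum_i|A_i|,\qquad D_t(y;A)=\sum_i w_{ti}L_i\dist(y,A_i).
\]
The algorithm keeps such a family $\cC$, and stores $\nabla f_i$ at the points of $\cC_i$. Initially $\cC_i=\{0\}$, with $\nabla f_i(0)$ computed when first needed.

Suppose that we are working on request $t$ near a point $y$. Let $c_i$ be a point of $\cC_i$ nearest to $y$. To estimate $\nabla U_t(x)$, draw an index $I$ with probabilities $p_i\propto w_{ti}L_i(\norm{y-c_i}+\norm{x-y})$ and return
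\begin{equation}\label{eq:est}
G(x)=\nabla g_t(x)+\sum_i w_{ti}\nabla f_i(c_i)+\frac{w_{tI}}{p_I}\big[\nabla f_I(x)-\nabla f_I(c_I)\big].
\end{equation}
The last term is omitted if all the unnormalised probabilities vanish. This is the importance weighted estimator of \citet{Baker2017}, with a separate centering value for each term.

Algorithm \ref{alg:main} alternates between adding centering values and moving $y$ towards the mode. Its subroutines \textsc{Halve} and \textsc{Draw} are specified in Lemma \ref{lem:sub}. They use \eqref{eq:est} with $y$ and $\cC$ held fixed.

\begin{algorithm}[t]
\caption{Answering request $t$. The family $\cC$ is kept between requests.}
\label{alg:main}
\begin{algorithmic}
\Procedure{Refine}{$y,\tau$}
\State $k\gets0$
\While{$D_t(y;\cC)^2>k\tau^2$}
\State Draw $I$ with probabilities proportional to $w_{ti}L_i\dist(y,\cC_i)$
\State Evaluate and store $\nabla f_I(y)$, add $y$ to $\cC_I$, and set $k\gets k+1$
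\EndWhile
\EndProcedure
\State $y\gets0$, $\Delta\gets\Gamma$
\While{$\Delta>m_t^{-1/2}$}
\State \Call{Refine}{$y,m_t\Delta$}
\State $y\gets$ the projection of \Call{Halve}{$y,\Delta$} onto $\{x:\norm x\le\Gamma\}$
\State $\Delta\gets\Delta/2$
\EndWhile
\State \Call{Refine}{$y,\sqrt{m_t}$}
\State \Return \Call{Draw}{$y$}
\end{algorithmic}
\end{algorithm}

\subsection{Variance reduction}
\label{sec:var}

The quantity $D_t(y;\cC)$ controls the noise in the gradient estimate.

\begin{lem}\label{lem:noise}
Under Assumptions \ref{ass:lip} and \ref{ass:slc}, $\E G(x)=\nabla U_t(x)$ and
\[
\norm{G(x)-\nabla U_t(x)}\le2\big(D_t(y;\cC)+Rm_t\norm{x-y}\big).
\]
\end{lem}

So \textsc{Refine} stops when it has spent about as much as one minibatch with noise $\tau$ would cost. The next result shows that this rule competes with every fixed family of centering values, including one chosen with knowledge of all the modes. Proofs are in the Appendix.

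\begin{prop}\label{prop:refine}
Under Assumptions \ref{ass:lip} and \ref{ass:slc}, fix a family $A$ whose points have norm at most $\Gamma$. Consider a bounded number of adaptively chosen calls to \textsc{Refine}. Suppose that call $j$ has arguments $y_j$ and $\tau_j\ge\sqrt{m_{t_j}}$, serves request $t_j$, and makes $k_j$ iterations. Then
\[
\E\sum_jk_j\le C\Lambda|A|+C\,\E\sum_j\min\Big\{N,\ 1+\frac{D_{t_j}(y_j;A)^2}{\tau_j^2}\Big\}.
\]
\end{prop}

\subsection{Computational cost}
\label{sec:cost}

The two subroutines use known ideas. The first is minibatch gradient descent. The second is the proximal sampler of \citet{Lee2021}, implemented with the first order rejection step of \citet{Chen2026a,Chen2026b}. We include a proof because our noise grows away from $y$.

\begin{lem}\label{lem:sub}
Let $U$ be $m$-strongly convex, with $Rm$-Lipschitz gradient and minimiser $\theta^*$. Suppose that at any $x$ we can draw independent unbiased estimates of $\nabla U(x)$ with error at most $2(D+Rm\norm{x-y})$. Let $0<\delta\le1/2$.

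(a) There is a procedure \textsc{Halve} that uses at most $CR(R^2+D^2/(m\Delta)^2)\log(2R/\delta)$ estimates. If $\norm{y-\theta^*}\le\Delta$, then with probability at least $1-\delta$ it stays within $2\Delta$ of $y$ and returns a point within $\Delta/2$ of $\theta^*$.

(b) Put $\lambda=\log(2(Rd+D^2/m)/\delta)$. There is a procedure \textsc{Draw} that uses at most $C(R^2d+D^2/m)\lambda^3$ estimates, all within $C\sqrt{d\lambda/m}$ of $y$. If $\norm{y-\theta^*}\le m^{-1/2}$, its output is within $\delta$ in total variation of the density proportional to $e^{-U}$.
\end{lem}

Storing a gradient costs one evaluation, and a draw costs about $d+D_t^2/m_t$. This suggests the facility location problem
\begin{equation}\label{eq:phi}
\Phi=\inf_A\bigg\{\sum_{i=1}^N|A_i|+\sum_{t=1}^K\frac1{m_t}\Big(\sum_{i=1}^Nw_{ti}L_i\dist(\theta_t^*,A_i)\Big)^2\bigg\}.
\end{equation}

\begin{thm}\label{thm:upper}
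Under Assumptions \ref{ass:lip} and \ref{ass:slc}, Algorithm \ref{alg:main} is online and $\epsilon$-accurate, and its cost is at most
\[
CR\Lambda^4(\Phi+R^2Kd).
\]
\end{thm}

An algorithm written for one particular problem needs no evaluations, so a converse must refer to a neighbourhood of the problem. Let $T$ be a set of requests. We call the terms $(f_i+h_i)$ a \emph{$T$-neighbour} of $(f_i)$ if each $\nabla h_i$ is $L_i/(2R)$-Lipschitz and the new modes $\tilde\theta_t^*$ satisfy
\begin{equation}\label{eq:near}
\sum_{t\in T}m_t\norm{\tilde\theta_t^*-\theta_t^*}^2\le16000R^2K.
\end{equation}
The weights and priors are unchanged. Condition \eqref{eq:near} allows the modes to move only on the scale of the posterior standard deviations.

Consider algorithms that answer just the requests in $T$ and are $1/10$-accurate on every $T$-neighbour. They may be offline, know the unperturbed problem completely, and use unlimited memory and computation. Let $n(T)$ be their minimax cost over $T$-neighbours. The \emph{local minimax cost} is $n^*=\max_Tn(T)$. Answering the whole sequence is at least as hard as answering any part of it.

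\begin{thm}\label{thm:lower}
For every problem satisfying Assumptions \ref{ass:lip} and \ref{ass:slc}, with $\epsilon=1/10$,
\[
\frac{c}{R^4\Lambda^8}\,(\Phi+Kd)\ \le\ n^*+Kd\ \le\ CR^5\Lambda^4\,(\Phi+Kd).
\]
If neighbours must also satisfy $\sup_x\norm{\nabla h_i(x)}\le L_i\max_t\norm{\theta_t^*}$, the lower bound holds with $n^*+N$ in place of $n^*$.
\end{thm}

The dimension enters the multiplicative factors only through a logarithm. The theorem says nothing about costs below order $d$ per draw. Above that level, $\Phi$ is the answer, and neither advance knowledge of the requests nor of the approximate modes gives more than the stated factors.

\subsection{Bookkeeping costs}
\label{sec:book}

For general weights, finding the $c_i$ takes at least $N$ operations, as does reading the request. For growing datasets and sliding windows this overhead can be avoided by sharing centering values within blocks.

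\begin{prop}\label{prop:book}
Under Assumptions \ref{ass:lip} and \ref{ass:slc}, suppose that the $L_i$ are equal and each weight vector is the indicator of an interval. Then a variant of Algorithm \ref{alg:main} satisfies Theorem \ref{thm:upper} with $\Lambda^6$ in place of $\Lambda^4$. Its other work consists of $O(K\Lambda^2)$ nearest neighbour searches among stored points and, per unit of that cost bound, an expected $O(\Lambda)$ vector operations, random variates and prior gradients.
\end{prop}

\section{Control variates with latent variables}

Now fix one posterior for a global parameter $\theta\in\R^d$ and latent variables $z\in\R^p$,
\[
\pi(\theta,z)\propto\exp\Big(-\sum_{i=1}^Nf_i(\theta,z_{V_i})\Big).
\]
The known sets $V_i$ may overlap, so the latent variables may be dependent given $\theta$.

\begin{ass}\label{ass:latent}
Each $V_i$ has $r\ge1$ elements, and each latent coordinate lies in between $1$ and $q$ of the $V_i$. Each $f_i$ is $l$-strongly convex on $\R^{d+r}$ with $L$-Lipschitz gradient, where $0<l<L$. The joint mode has norm at most $N$.
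\end{ass}

\begin{thm}\label{thm:latent}
Fix $d,r,q,l,L$, and let constants depend on them. Let $N$ be sufficiently large, let $1\le K\le N^{1+r/2}$, and take any sets $V_i$ allowed by Assumption \ref{ass:latent}. Consider producing $K$ draws that are jointly within $1/10$, in total variation, of independent draws from the marginal posterior of $\theta$. Over terms satisfying Assumption \ref{ass:latent}, the minimax cost lies between
\[
cNK^{r/(r+2)}\quad\text{and}\quad CNK^{r/(r+2)}\log^CN .
\]
\end{thm}

The reason is that $\theta$ concentrates as $N$ grows but $z_{V_i}$ does not. Covering its range at resolution $\delta$ takes $N\delta^{-r}$ centering values, after which a draw costs $N\delta^2$. The theorem says that balancing these two costs is optimal. For a state space model with scalar states we have $r=2$, and the cost is of order $N\sqrt K$. It falls to a polylogarithmic amount per draw only when $K$ is near $N^2$. The upper bound counts evaluations only: its algorithm still updates every latent variable for each draw.

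\section{Examples}

\subsection{Posteriors that stay together}

Suppose that $\norm{\theta_t^*-\hat\theta}\le a\,m_t^{-1/2}$ for some $\hat\theta$ and all $t$. Taking $A_i=\{\hat\theta\}$ gives $\Phi\le N+a^2R^2K$. Up to logarithms, Theorem \ref{thm:upper} then recovers the linear setup and constant cost per draw of \citet{Baker2017}.

\subsection{Data that arrive and leave}

Let $g_t=0$, and let request $t$ give weight one to a nonempty set $S_t$ of terms and zero to the rest.

\begin{cor}\label{cor:stream}
Suppose that each $f_i$ is $l$-strongly convex with $L$-Lipschitz gradient, and that $\norm{\nabla f_i(0)}\le\sigma$. Let constants depend on $d,l,L,\sigma$.

(a) If consecutive sets $S_t$ differ by at most one element, Algorithm \ref{alg:main} has cost at most $C\Lambda^4(N+KN^{1/3})$.

(b) If $K=N$, $S_t=\{1,\dots,t\}$ and the terms are i.i.d., its cost averaged over the data is at most $C\Lambda^4N$.

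(c) Let $K=N$, $S_t=\{1,\dots,t\}$, $d=1$, $l=1/2$, $L=3/2$ and $\sigma=2$. For large even $N$, every algorithm that is $1/10$-accurate on this class has worst-case cost at least $cN^{4/3}/\log^8N$.
\end{cor}

The hard problems in (c) are perturbations of a Gaussian location model with a single change point. Thus one change in the data distribution can raise the cost per arrival from polylogarithmic to about $N^{1/3}$.

\section{Discussion}

For strongly log-concave posteriors with Lipschitz gradients, the number of evaluations needed for independent draws is governed by how well the modes can be covered by centering values. A simple randomised rule finds such a cover online, and up to the factors in Theorem \ref{thm:lower} nothing else does better. With latent variables of bounded degree, a similar covering problem gives the worst-case cost.

The lower bounds use two features of the setting. One is that the gradients are only Lipschitz. For smoother terms, higher order control variates can be cheaper, and for conjugate models the problem disappears. The other is joint accuracy: we prove no lower bound for dependent draws that merely have the right marginal laws. We have not optimised the powers of $R$ and $\Lambda$, and we report no experiments. It would be useful to have an analogue of \eqref{eq:phi} for higher smoothness, and to know when the rate in Theorem \ref{thm:latent} can be attained in running time.

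\appendix

\section{Upper bound proofs}

We use three standard facts about a law $\mu\propto e^{-U}$, where $U$ is $m$-strongly convex with $M$-Lipschitz gradient and minimiser $\theta^*$. For $X\sim\mu$ and $u\ge0$,
\begin{equation}\label{eq:conc}
\Pr\big(\sqrt m\norm{X-\theta^*}>\sqrt d+u\big)\le e^{-u^2/2}.
\end{equation}
Each coordinate of $X$ has variance in $[1/M,1/m]$. Finally, the log-Sobolev inequality gives $\mathrm{KL}(\nu\|\mu)\le\E_\nu\norm{\nabla\log(\nu/\mu)}^2/(2m)$.

\subsection{Proof of Proposition \ref{prop:refine}}

Put $\rho=1/(R\Gamma)$, so that $\rho\sum_iw_{ti}L_i\le m_t/\Gamma\le\sqrt{m_t}$. Define
\[
\Psi=\sum_i\sum_{a\in A_i}\log_2\max\{1,\dist(a,\cC_i)/\rho\}.
\]
This potential is nonnegative, never increases, and starts below $C\Lambda|A|$.

Consider one iteration of a call $(t,y,\tau)$. Write $d_i=\dist(y,\cC_i)$, $d_i^*=\dist(y,A_i)$, $D=D_t(y;\cC)$ and $D^*=D_t(y;A)$. Call the iteration \emph{large} if $D>10(D^*+\tau)$.

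An iteration that is not large has counter $k<D^2/\tau^2\le100(1+D^*/\tau)^2$. A call therefore contains at most $C(1+(D^*/\tau)^2)$ such iterations. It also contains at most $N$ iterations in all, because each one makes a positive $d_i$ zero.

In a large iteration, the indices with $d_i\le5(d_i^*+\rho)$ contribute at most $5(D^*+\tau)<D/2$ to $D$. So, with conditional probability at least $1/2$, the chosen index has $d_I>5(d_I^*+\rho)$. In that case let $a\in A_I$ be nearest to $y$. Before the iteration $\dist(a,\cC_I)\ge d_I-d_I^*>4(d_I^*+\rho)$, and afterwards $\dist(a,\cC_I)\le d_I^*$. Hence $\Psi$ falls by at least $2$. Each large iteration thus lowers $\Psi$ by at least $1$ in conditional expectation, and their expected number is at most $C\Lambda|A|$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Each request makes at most $C\Lambda$ calls to each subroutine. Run \textsc{Halve} and \textsc{Draw} with $D=D_t(y;\cC)$, as Lemma \ref{lem:noise} permits, and with $\delta=c\epsilon/(NK\Lambda)$. Given the past, the output for request $t$ is then within $\epsilon/K$ of $\pi_t$. This proves $\epsilon$-accuracy.

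Projection onto the ball of radius $\Gamma$ increases no distance to a mode, so in \eqref{eq:phi} we may restrict $A$ to this ball. With probability at least $1-1/N$, every call to \textsc{Halve} succeeds. Then every call to \textsc{Refine} has $\norm{y-\theta_t^*}\le\tau/m_t$. As $\tau\ge\sqrt{m_t}$, it follows that
\[
D_t(y;A)/\tau\le D_t(\theta_t^*;A)/\sqrt{m_t}+R.
\]
Apply Proposition \ref{prop:refine}, using the bound $N$ on the failure event, and take the infimum over $A$. This gives $\E\sum_jk_j\le C\Lambda(\Phi+R^2K)$.

After a call with $k\le N$ iterations we have $D^2\le k\tau^2$. By Lemma \ref{lem:sub}, the subroutine that follows costs at most $CR\Lambda(R^2+k)$ if it is \textsc{Halve}, and $C\Lambda^3(R^2d+k)$ if it is \textsc{Draw}. Summing, and adding the $N\le\Phi$ evaluations at the origin, gives the result. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

If $w_{ti}>0$ and the unnormalised probability of $i$ is zero, then $x=c_i$. Averaging over $I$ therefore gives unbiasedness. The normalising constant of the $p_i$ is at most $D_t(y;\cC)+Rm_t\norm{x-y}$. By Assumption \ref{ass:lip}, it bounds the norm of the last term in \eqref{eq:est}, and hence also the norm of its mean. \qed

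\subsection{Proof of Lemma \ref{lem:sub}}

Write $M=Rm$, and $G(x)$ for a gradient estimate.

\emph{Part (a).} Take $\lceil2R\rceil$ gradient steps of size $1/M$ from $y$, each using the mean of $n$ estimates. The mean of $n$ independent centred vectors of norm at most $s$ has norm above $u$ with probability at most $2e^{-nu^2/(2s^2)}$ \citep{Pinelis1994}. Take $n$ of order $(R^2+D^2/(m\Delta)^2)\log(2R/\delta)$. Then with probability $1-\delta$, every step made within $2\Delta$ of $y$ has gradient error at most $m\Delta/4$. Such a step satisfies
\[
\norm{x'-\theta^*}\le(1-1/R)\norm{x-\theta^*}+\Delta/(4R).
\]
By induction the iterates stay within $\Delta$ of $\theta^*$, and the last is within $(e^{-2}+1/4)\Delta\le\Delta/2$.

\emph{Part (b): the ideal chain.} For a large constant $C_1$, put
\[
b=C_1\sqrt{d\lambda/m},\qquad H=2D+7Mb,\qquad\eta=1/(C_1H^2\lambda).
\]
Start at $X_0\sim N(y,I/M)$. Given $X_k$, draw $Y_k\sim N(X_k,\eta I)$ and then $X_{k+1}\sim\nu_{Y_k}$, where
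\[
\nu_v(x)\propto\exp\big(-U(x)-\norm{x-v}^2/(2\eta)\big).
\]
Each step multiplies the KL divergence to $\mu\propto e^{-U}$ by at most $(1+m\eta)^{-2}$ \citep{Chen2022}. The initial divergence is at most $CR^2d$ by the log-Sobolev inequality. So $n=\lceil C\lambda/(m\eta)\rceil$ steps give total variation error $\delta/4$, and $n\le CC_1^3(R^2d+D^2/m)\lambda^3$.

Synchronous coupling of the Langevin diffusions for $\nu_v$ and $\nu_{v'}$ couples these laws within distance $\norm{v-v'}/(1+m\eta)$. We can thus couple the chain to a stationary copy so that their distance never increases. By \eqref{eq:conc} and a union bound, all $Y_k$ lie within $b$ of $y$ with probability at least $1-\delta/4$. The procedure aborts if one does not.

\emph{Part (b): one step.} Let $\norm{v-y}\le b$. Propose $v+\sqrt\eta\,\xi$, with $\xi$ standard normal. Draw another standard normal $\zeta$ and an angle $\phi$ uniform on $[0,\pi/2]$, and set
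\[
Z=\xi\sin\phi+\zeta\cos\phi,\qquad Z'=\xi\cos\phi-\zeta\sin\phi,\qquad W=-\tfrac\pi2\sqrt\eta\,\langle G(v+\sqrt\eta Z),Z'\rangle.
\]
Since $Z'=dZ/d\phi$, we have $a(\xi):=\E[W\mid\xi]=-U(v+\sqrt\eta\,\xi)+\text{constant}$. Tilting the proposal by $e^{a}$ therefore gives $\nu_v$.

Let $\bar W$ be $W$ clipped to $[-1,1]$ if $\sqrt\eta\norm Z\le b$. Otherwise set $\bar W=0$ and draw no estimate. Put $\bar a(\xi)=\E[\bar W\mid\xi]$. Draw $J\sim\mathrm{Poisson}(2)$ copies $\bar W_j$, independent given $\xi$, and accept with probability $\prod_{j\le J}(1+\bar W_j)/2$. Repeat until acceptance. Given $\xi$, the acceptance probability is $e^{\bar a(\xi)-1}\ge e^{-2}$, so the output is the proposal tilted by $e^{\bar a}$.

The vector $Z'$ is independent of $(\phi,Z,G)$. Given these, $W$ is centred normal with variance $\pi^2\eta\norm G^2/4$. We have $\norm G\le2D+4Mb+3M\sqrt\eta\norm Z$ and $M\eta\le1/(C_1d)$. It follows that $\E e^{2|W|}\le C$ and $\Pr(W\ne\bar W)\le Ce^{-cC_1\lambda}$. By Jensen's and H\"older's inequalities,
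\[
\E|e^a-e^{\bar a}|\le\big(\norm{e^W}_{L^2}+e\big)\,\norm W_{L^4}\Pr(W\ne\bar W)^{1/4}\le Ce^{-cC_1\lambda}.
\]
Since $\E e^{\bar a}\ge1/e$, this also bounds the total variation error of the step, up to a constant. For large $C_1$ the $n$ errors sum to at most $\delta/4$.

The number of estimates per step has a uniform exponential tail. So the total is at most $C(n+\lambda)$ with probability at least $1-\delta/4$, and we abort if this limit is reached. \qed

\subsection{Proof of Proposition \ref{prop:book}}

Write $L$ for the common Lipschitz constant. Each interval is a disjoint union of $O(\Lambda)$ dyadic blocks $Q$. Keep one set $\cC_Q$ per block, and store the sum of the block's gradients at each of its points. In \eqref{eq:est}, draw a block and then a uniform member, and evaluate that term at both points.

In \textsc{Refine}, draw $Q$ with probability proportional to $|Q|\dist(y,\cC_Q)$, and add $y$ to $\cC_Q$ with probability $1/|Q|$. An iteration costs one evaluation on average. If $k$ reaches $N$, add $y$ to all blocks of the request, at cost at most $N$. Give block $Q$ weight $|Q|$ in $\Psi$. A large iteration still lowers $\Psi$ by $1$ on average. The proofs above then apply with $\Phi$ replaced by
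\[
\inf\bigg\{\sum_Q|Q||A_Q|+\sum_t\frac1{m_t}\Big(\sum_{Q\text{ in request }t}L|Q|\dist(\theta_t^*,A_Q)\Big)^2\bigg\}.
\]

This is at most $C\Lambda^2\Phi$. Given $A$, let $A_Q$ be the union of the $A_i$ over $\lceil\log_2(16NK)\rceil$ independent uniform members $i$ of $Q$. There are at most $2N$ blocks. By Markov's inequality, with probability at least $7/8$ we have $|Q|\dist(\theta_t^*,A_Q)\le2\sum_{i\in Q}\dist(\theta_t^*,A_i)$ for all $t$ and $Q$. Each index lies in $O(\Lambda)$ blocks, so $\sum_Q|Q||A_Q|\le C\Lambda^2|A|$ with probability at least $1/2$. Some outcome satisfies both.

Finally, each of the $O(K\Lambda)$ calls to \textsc{Refine} needs one search per block of its request. \qed

\section{Lower bound proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

For the upper bound, restrict a $T$-neighbour to the requests in $T$. It satisfies our assumptions with constants $3L_i/2$, $m_t/2$, $3R$ and $CR\Gamma\sqrt K$. By \eqref{eq:near}, its value of \eqref{eq:phi} is at most $C(\Phi+R^4K)$. Now apply Theorem \ref{thm:upper}.

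For the lower bound, put $n=\lfloor n^*\rfloor+1$, $\beta=2R/\sqrt n$ and $\ell=\log_2(2K)$. We use Lemmas \ref{lem:signs} and \ref{lem:cluster} from Section \ref{sec:lemmas}. Fix $u\in\R^K$ with $\norm u\le1$ and $u_t\ge1/(2\sqrt K)$ for all $t$. Steps 1 to 3 construct centering values that are good on $u$-weighted average, and Step 4 removes the weights.

\emph{Step 1: bumps.} Let $r_t=C_2\sqrt{d\Lambda/m_t}$, with $C_2$ a large constant. For $j\ge0$ put
\[
\rho_j=2^{-j}\max_t\norm{\theta_t^*},\qquad T_j=\{t:\rho_j\ge r_t\}.
\]
At most $C\Lambda$ of the $T_j$ are nonempty. Apply Lemma \ref{lem:cluster} to each at scale $\rho_j$.

Fix one scale $\rho=\rho_j$ and one colour, and let $T$ be the set of requests with that colour. A \emph{bump} is a pair $b=(i,S)$ of a term and a cluster of that colour. Given an amplitude $\alpha_b$ with
\[
0\le\alpha_b\le\frac{L_i\rho}{2RC_0\ell},
\]
its \emph{strength} is $\alpha_b\sum_{t\in S}u_tw_{ti}/\sqrt{m_t}$. Let $v_b$ be its strength at the largest amplitude. We claim that
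\begin{equation}\label{eq:claim}
\sum_b\min(v_b,\beta)<200n\beta,
\end{equation}
and also that $N<100n$.

\emph{Step 2: proof of the claims.} Suppose that \eqref{eq:claim} fails. Greedily form $B=100n$ disjoint groups of bumps, each with $\sum\min(v_b,\beta)\in[\beta,2\beta)$. Choose amplitudes so that each group has total strength exactly $\beta$, and discard unused bumps. For $s\in\{-1,1\}^B$, let $s_b$ be the sign of the group of $b$, and set
\[
h_i=\sum_{b=(i,S)}s_b\alpha_b\psi_S .
\]
The $\psi_S$ have disjoint compact supports. So $\nabla h_i$ is $L_i/(2R)$-Lipschitz, $\norm{\nabla h_i}\le L_i\rho$, and each evaluation depends on at most one sign.

Let $t\in S$. Within $\rho/8$ of $\theta_t^*$, the new potential equals $U_t(\theta)+a_t\theta^{(1)}$ up to a constant. Here $\theta^{(1)}$ is the first coordinate and
\[
a_t=\sum_iw_{ti}s_{(i,S)}\alpha_{(i,S)},\qquad|a_t|\le m_t\rho/16.
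\]
Let $\pi_t^a\propto\exp(-U_t(\theta)-a\theta^{(1)})$. The mode of $\pi_t^{a_t}$ is within $|a_t|/m_t\le\rho/16$ of $\theta_t^*$, so it is also the mode of the new posterior. Both laws are $m_t/2$-strongly log-concave, and their densities are proportional within $\rho/16$ of this mode. As $\rho\ge r_t$, \eqref{eq:conc} shows that they differ by at most $1/(100K)$ in total variation.

Most sign patterns give $T$-neighbours. Write $a_t/\sqrt{m_t}=\sum_{k=1}^BW_{tk}s_k$, so that $W_{tk}\ge0$ and $\sum_{t\in T}u_tW_{tk}=\beta$. For uniform $s$,
\[
\E\sum_{t\in T}m_t\norm{\tilde\theta_t^*-\theta_t^*}^2\le\sum_{k,t}W_{tk}^2\le\sum_k\Big(\sum_tW_{tk}\Big)^2\le4KB\beta^2=1600R^2K.
\]
Hence \eqref{eq:near} holds for at least nine tenths of the patterns.

Run an algorithm that is $1/10$-accurate, with cost at most $n$, on all $T$-neighbours. Call its outputs $X_t$, and put
\[
Y=-\sum_{t\in T}u_t\sqrt{m_t}\,X_t^{(1)},\qquad F(s)=-\sum_{t\in T}u_t\sqrt{m_t}\,\E_{\pi_t^{a_t}}\theta^{(1)}.
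\]
Under $\bigotimes_t\pi_t^{a_t}$, the statistic $Y$ has mean $F(s)$ and variance at most $1$. On a $T$-neighbour, Chebyshev's inequality therefore gives $\Pr(|Y-F(s)|>5)\le1/25+1/100+1/10<1/5$.

The derivative of $-\E_{\pi_t^a}\theta^{(1)}$ in $a$ is the variance of $\theta^{(1)}$, which is at least $1/(Rm_t)$. So raising one sign increases $F$ by at least $\omega=2\beta/R$. Now $\omega\sqrt B=40$, and Lemma \ref{lem:signs} gives $n>B/20=5n$. This contradiction proves \eqref{eq:claim}.

If $N\ge100n$, repeat the argument with all requests in a single cluster and $\psi(\theta)=\theta^{(1)}$. The tilts are now exact and the amplitudes are unrestricted. Any $100n$ terms then provide $100n$ groups of strength $\beta$, and we reach the same contradiction.

\emph{Step 3: centering values for $u$.} Call a bump \emph{heavy} if $v_b\ge\beta$, and \emph{light} otherwise. Put the origin in every $A_i$. For each heavy bump $(i,S)$, at every scale and colour, add one mode from $S$ to $A_i$. There are at most $C\Lambda^2$ pairs of scale and colour, so \eqref{eq:claim} gives
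\begin{equation}\label{eq:size}
|A|\le N+C\Lambda^2n.
\end{equation}

A pair $(i,t)$ belongs to one bump at each scale $j$ with $t\in T_j$. We have
\[
\dist(\theta_t^*,A_i)\le4\ell\Big(r_t+\sum_{j:\text{ this bump is light}}\rho_j\Big).
\]
To see this, let $j$ be the finest scale at which the bump is heavy. The distance is at most $2\ell\rho_j=4\ell\rho_{j+1}$, and either the next bump is light or $\rho_{j+1}<r_t$. If no bump is heavy, the distance is at most $\rho_0$, and the same alternative holds for scale $0$.

Define $z_t(A)=D_t(\theta_t^*;A)/\sqrt{m_t}$. Multiply the last display by $u_tw_{ti}L_i/\sqrt{m_t}$ and sum over $i$ and $t$. Using \eqref{eq:claim} for each scale and colour,
\begin{equation}\label{eq:avg}
\langle u,z(A)\rangle\le4\ell R\sum_tu_t\sqrt{m_t}\,r_t+8RC_0\ell^2\sum_{b\text{ light}}v_b\le CR^2\Lambda^4\sqrt{n+Kd}=:P.
\end{equation}

\emph{Step 4: removing $u$.} Let $\mathcal A$ be the finite set of families that satisfy \eqref{eq:size} and use only the origin and the modes. For any nonnegative unit vector $e$, apply \eqref{eq:avg} with $u_t=(e_t+K^{-1/2})/2$. This yields $A\in\mathcal A$ with $\langle e,z(A)\rangle\le2P$.

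Let $\bar z$ have least norm in the convex hull of $z(\mathcal A)$. If $\bar z\ne0$, then $e=\bar z/\norm{\bar z}$ satisfies $\langle e,z(A)\rangle\ge\norm{\bar z}$ for all $A\in\mathcal A$. Hence $\norm{\bar z}\le2P$.

Write $\bar z=\E z(A)$ for a random $A\in\mathcal A$, and let $A'$ be the termwise union of $\lceil\ell\rceil$ independent copies. By Markov's inequality, $z_t(A')>2\bar z_t$ has probability at most $1/(2K)$. Some outcome therefore has $z_t(A')\le2\bar z_t$ for all $t$, and
\[
\Phi\le\lceil\ell\rceil(N+C\Lambda^2n)+16P^2\le CR^4\Lambda^8(n+N+Kd).
\]
Since $N<100n$, the lower bound follows. Only the proof that $N<100n$ used perturbations violating $\norm{\nabla h_i}\le L_i\rho_0$, so the last display also gives the final assertion. \qed

\subsection{Lemmas}
\label{sec:lemmas}

\begin{lem}\label{lem:signs}
Consider problems indexed by $s\in\{-1,1\}^B$, $B\ge100$, in which each evaluation depends on at most one sign. Suppose that raising any sign increases $F(s)$ by at least $\omega\ge30/\sqrt B$. Suppose that, for at least nine tenths of all $s$, an algorithm has cost at most $n$ and returns $Y$ with $\Pr(|Y-F(s)|\le5)\ge4/5$. Then $n>B/20$.
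\end{lem}

\begin{proof}
Suppose that $n\le B/20$. Take $s$ uniform, and stop the algorithm if it asks for more than $B/2$ evaluations. By Markov's inequality it still succeeds with probability at least $0.9\times0.7=0.63$.

Condition on its random seed and the signs it has met. Then $Y$ is fixed, and $k\ge B/2$ signs remain uniform. The successful patterns contain no chain of more than $10/\omega+1$ elements. A subset of $\{-1,1\}^k$ whose chains have at most $j$ elements has size at most $j\binom k{\lfloor k/2\rfloor}\le j2^k/\sqrt k$ \citep{Erdos1945}. So the success probability is at most $(10/\omega+1)\sqrt{2/B}<0.62$, a contradiction.
\end{proof}

\begin{lem}\label{lem:cluster}
Let $\rho>0$ and $\ell=\log_2(2K)$. Any set of requests can be partitioned into clusters $S$, coloured with at most $\ell$ colours, so that the modes in a cluster have diameter at most $2\ell\rho$. Moreover, there are compactly supported functions $\psi_S$ with the following properties, for a universal $C_0\ge8$. Functions of the same colour have disjoint supports. The gradient $\nabla\psi_S$ has norm at most $C_0\ell$ and is $C_0\ell/\rho$-Lipschitz. It equals the first coordinate vector within $\rho/8$ of each mode of $S$.
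\end{lem}

\begin{proof}
We use ball carving \citep{Linial1993}. To create a colour, make all uncoloured requests available. Pick one, and let $S^k$ be the set of available requests with modes within $k\rho$ of its mode. Take the least $k\ge0$ with $|S^{k+1}|\le2|S^k|$; then $k\le\log_2K$. Make $S^k$ a cluster, make $S^{k+1}$ unavailable, and repeat until nothing is available. This colours at least half of the uncoloured requests, and its clusters are more than $\rho$ apart. At most $\ell$ colours are needed.

A bounded $1$-Lipschitz function on $\R^d$ can be approximated within $\rho/16$ by a $1$-Lipschitz function with $C/\rho$-Lipschitz gradient \citep{Lasry1986}. Let $\varphi_S$ be such an approximation to the distance from the modes of $S$, truncated at $\rho$. Fix a smooth $\chi$ that equals $1$ below $3/16$ and $0$ above $1/4$. Choose $t\in S$ and set
\[
\psi_S(\theta)=(\theta-\theta_t^*)^{(1)}\,\chi(\varphi_S(\theta)/\rho).
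\]
The second factor is $1$ within $\rho/8$ of the modes of $S$ and $0$ beyond distance $\rho/3$. The first factor is at most $C\ell\rho$ in absolute value on the support. The product rule gives the bounds.
\end{proof}

\subsection{Proof of Corollary \ref{cor:stream}}

Here $m_t=l|S_t|$, $R=L/l$ and $\norm{\theta_t^*}\le\sigma/l$, so we may take $\Gamma=CN$. Every term has gradient at most $(1+R)\sigma$ on the ball of radius $\sigma/l$.

(a) Strong convexity gives $\norm{\theta_t^*-\theta_{t-1}^*}\le C/|S_t|$. Split the requests into epochs, where an epoch that starts with $n$ terms lasts $\lceil n^{2/3}/2\rceil$ requests. Give its first mode as a centering value to the at most $2n$ terms it uses. Its modes are within $Cn^{-1/3}$ of this point, so each request adds at most $Cn^{1/3}$ to the second sum in \eqref{eq:phi}. A complete epoch thus costs $Cn^{1/3}$ per request, and a final incomplete one costs at most $CN$. Hence $\Phi\le C(N+KN^{1/3})$.

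(b) Let $\theta^\circ$ minimise the population objective, and take $A_i=\{\theta^\circ\}$. Since $lt\norm{\theta_t^*-\theta^\circ}\le\norm{\sum_{i\le t}\nabla f_i(\theta^\circ)}$, we have $\E\norm{\theta_t^*-\theta^\circ}^2\le C/t$. Hence $\E\Phi\le CN$.

(c) Let $f_i(\theta)=(\theta-x_i)^2/2$, where $x_i=0$ for $i\le N/2$ and $x_i=1$ otherwise. For this problem $L_i=R=1$ and $m_t=t$. For $t>N/2$ the modes $1-N/(2t)$ are at least $1/(2N)$ apart.

Suppose that $|A|\le N^{4/3}$. Then at least $N/4$ of the first $N/2$ terms have $|A_i|\le4N^{1/3}$. Each point is within $N^{-1/3}/100$ of at most $N^{2/3}/25+1$ of these modes. So each such $A_i$ leaves at least $N/4$ modes at a greater distance. This gives $\sum_tD_t(\theta_t^*;A)\ge cN^{5/3}$, and by Cauchy--Schwarz $\sum_tD_t(\theta_t^*;A)^2/m_t\ge cN^{4/3}$. Hence $\Phi\ge cN^{4/3}$.

The restricted neighbours in the last sentence of Theorem \ref{thm:lower} belong to the stated class, so that theorem completes the proof. \qed

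\section{Latent variable proofs}

\subsection{Proof of Theorem \ref{thm:latent}}

Constants now depend on $d,r,q,l,L$, and $\tilde O$ hides powers of $\log N$.

\emph{Lower bound.} Put $a=(l+L)/2$, and start from $f_i=a(\norm\theta^2+\norm{z_{V_i}}^2)/2$. Greedily select $N'\ge N/(rq)$ terms with disjoint $V_i$. Fix a smooth, nonzero $\varphi:\R^r\to[0,1]$ supported inside $(0,1)^r$. Let $1/\delta$ be a positive integer with $\delta\ge N^{-1/2}$. To each selected term add $\kappa(\theta^{(1)})H_i(z_{V_i})$, where
\[
\kappa(x)=\delta\tanh(x/\delta),\qquad H_i(z)=\gamma\delta\sum_{b\in\{0,\dots,1/\delta-1\}^r}s_{ib}\,\varphi(z/\delta-b),\qquad s_{ib}\in[-1,1].
\]
The added Hessian has norm at most $C\gamma$, and the joint mode stays at zero. So Assumption \ref{ass:latent} holds for a small constant $\gamma$. There are $B=N'\delta^{-r}$ coefficients, and each evaluation depends on at most one.

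The marginal of $x=\theta^{(1)}$ has potential $V$ with
\[
V'(x)=aNx+\kappa'(x)\sum_i\E_xH_i .
\]
Here $\E_x$ integrates $z_{V_i}$ against its base Gaussian law, tilted by $e^{-\kappa(x)H_i}$. For small $\gamma$ we get $aN/2\le V''\le2aN$, and the minimiser of $V$ lies in $[-\delta,\delta]$. Also
\[
\frac{\partial V'(x)}{\partial s_{ib}}=\kappa'(x)\,\E_x\Big[\frac{\partial H_i}{\partial s_{ib}}\big(1-\kappa(x)(H_i-\E_xH_i)\big)\Big]\ge c\,\kappa'(x)\,\delta^{r+1}.
\]
Thus $g=\partial V/\partial s_{ib}$ is increasing. Within $N^{-1/2}\le\delta$ of the minimiser its slope is at least $c\delta^{r+1}$, and the density of $x$ is at least $c\sqrt N$. With $x'$ an independent copy of $x$,
\[
-\frac{\partial\,\E x}{\partial s_{ib}}=\tfrac12\E\big[(x-x')(g(x)-g(x'))\big]\ge c\,\delta^{r+1}/N.
\]

Given outputs $X_t$, put $Y=-\sqrt{aN/K}\sum_tX_t^{(1)}$ and $F(s)=-\sqrt{aNK}\,\E x$. For exact independent draws $Y$ has variance at most $2$. An accurate algorithm therefore has $|Y-F(s)|\le5$ with probability at least $4/5$. Raising a sign increases $F$ by at least some $\omega$ with $\omega\sqrt B\ge c\sqrt{K\delta^{r+2}}$.

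Take $1/\delta=\lfloor c'K^{1/(r+2)}\rfloor$ with $c'$ small. Then $\delta\ge N^{-1/2}$, and Lemma \ref{lem:signs} gives cost at least $B/20\ge cNK^{r/(r+2)}$. If the floor is zero, $K$ is bounded. In that case add $Cs_i\theta^{(1)}$ to every base term instead. For large $C$ the same lemma gives cost at least $N/20$.

\emph{Upper bound: the ideal chain.} In the variables $x=(\sqrt N\theta,z)$, the potential is $l$-strongly convex with $qL$-Lipschitz gradient. Use the random scan Gibbs sampler whose $p+1$ blocks are $\theta$ and the individual latent coordinates; note that $N/q\le p\le rN$. For an $m$-strongly convex potential with $M$-Lipschitz gradient and $J$ blocks, one update multiplies the KL divergence to the target by at most $1-m/(MJ)$ \citep{Ascolani2024}.

A \emph{round} adds Gaussian noise of standard deviation $N^{-C_3}$ to each coordinate and then makes $CN\log N$ updates. Here $C_3$ is a large constant. From any start with $\norm x\le N^3$, the divergence after adding noise is polynomial in $N$, by the log-Sobolev inequality. So the round ends within $N^{-C_3}$ of $\pi$ in total variation. Starting at zero, the ends of $K$ rounds are therefore jointly within $o(1)$ of independent draws.

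Adding the noise changes $\pi$ by at most $CN^{1-C_3}$ in total variation. So every state after the first round has law within $CKN^{1-C_3}$ of $\pi$. Gaussian concentration and a union bound give the following with probability $1-o(1)$. After the first round, every coordinate of $x$ stays within $C\sqrt{\log N}$ of its posterior mean, and every block stays within this distance of its conditional mode.

\emph{Upper bound: implementation.} In the first round the divergence bound keeps all states polynomially bounded, with probability $1-o(1)$. Perform each of its updates by $O(\log N)$ exact gradient steps, followed by rejection sampling from a Gaussian envelope. The block $\theta$ is chosen $O(\log N)$ times on average, so this round costs $\tilde O(N)$.

In later rounds, put $\delta=K^{-1/(r+2)}\ge N^{-1/2}$. Use as centering values the grid $\delta\mathbb Z^{d+r}$ in the original variables, evaluating a term at a grid point when first needed. Expanding about the nearest grid point gives its value within $C\delta^2$ and its gradient within $C\delta$.

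To update a latent coordinate with conditional potential $V$, use gradient descent on these approximations to find $\hat z$ within $C$ of the conditional mode. Then
\[
V(\hat z)-C+l(z-\hat z)^2/4\le V(z)\le V(\hat z)+C+C(z-\hat z)^2.
\]
Since $V(\hat z)$ is known within $C$, this gives a Gaussian envelope with constant acceptance probability. Each test compares a uniform variable with a number known to within $C\delta^2$. So it needs exact evaluations, at most $q$ of them, with probability at most $C\delta^2$.

To update $\theta$, apply \textsc{Halve} repeatedly from its current value, starting with $\Delta=C\sqrt{\log N/N}$, and then \textsc{Draw}. Give each a polynomially small error probability. At working point $y$, center term $i$ at the grid point nearest to $(y,z_{V_i})$ and sample terms uniformly. Lemma \ref{lem:sub} applies with $m=lN$ and $D=CN\delta$, so the update costs $\tilde O(N\delta^2)$.

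Apart from grid evaluations, a round thus costs $\tilde O(N\delta^2)$. With probability $1-o(1)$, all points consulted are within $\tilde O(1)$ of the posterior mean in each latent coordinate, and within $\tilde O(N^{-1/2})$ in $\theta$. Each term then uses $\tilde O(\delta^{-r})$ grid points. We abort if the number of evaluations exceeds a sufficiently large budget of order
\[
\tilde O(N\delta^{-r}+KN\delta^2)=\tilde O(NK^{r/(r+2)}).
\]
By Markov's inequality, the total error is below $1/10$ for large $N$. \qed

\end{document}
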